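# A second-moment proof of the oracle property in Cox regression models with varying coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Honda and Härdle studied group SCAD-type and adaptive group Lasso estimators in Cox models whose coefficients vary with time or with an index variable. We give a short proof of their full-model convergence rates, their sparsity results, and their oracle property for local SCAD maximizers. We work under their assumptions: bounded and well-conditioned covariates, a baseline hazard bounded above and below, a positive at-risk probability, moderately growing dimension, and conditions on the tuning parameters and, for SCAD, on the signal strength. The information matrix is compared with an explicit third-order V-statistic, after which variance calculations and concavity suffice. One of their assertions, the improved rate of the adaptive group Lasso, is false as printed. We give a counterexample and a corrected rate.

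*Keywords:* Cox regression model, varying coefficients, group SCAD, adaptive group Lasso, oracle estimator, V-statistics

## 1. Introduction

Varying coefficient Cox models allow the effect of a covariate on survival to change with time or with another variable. After a basis expansion, each covariate corresponds to a group of parameters, and a group penalty can remove the irrelevant ones. Yan and Huang [12] proposed the adaptive group Lasso for this purpose. Honda and Härdle [6] developed the theory for that estimator and for a group version of SCAD [2] when the number $p$ of covariates grows moderately. Their main result is that the local SCAD maximizers near the truth coincide, with probability tending to 1, with the estimator computed from the relevant covariates alone.

The proof in [6] follows Huang et al. [10]. It constructs the maximizer of a population criterion, studies the score at that point, and compares four auxiliary norms. This takes five lemmas and four propositions, and the uniform laws for the empirical norms are adapted from [8] and [10].

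Another approach starts from the martingale form of the score at the true parameter, due to Andersen and Gill [1]. Huang et al. [9] used it for the Lasso with constant coefficients, and Honda and Yabe [7] extended their work to the group Lasso with B-splines. These papers allow much larger $p$ and treat other estimators. To control the information matrix, they use population centering and exponential inequalities for martingales and U-statistics.

We also use the martingale score, but we treat the information matrix more directly. A variance over a risk set is a sum over pairs, and every individual at risk has weight of order $1/n$. The information matrix is therefore comparable, uniformly in a neighborhood of the truth, with one V-statistic that contains no parameter and no random denominator. A variance calculation controls this statistic. The rest is concavity: along the segment from a nearby point to the oracle estimator, the SCAD criterion exceeds its starting value.

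The proof for time-varying coefficients consists of two lemmas and one proposition. It needs no population maximizer, auxiliary norm, empirical process bound, or exponential inequality. The only results from survival analysis that we quote are the two moment formulas in (17).

The individual devices have precedents. Comparing Cox information matrices through their weights, and localizing a maximizer by concavity, go back to Hjort and Pollard [5]; see also Lemma 3.2 of [9]. The variance calculation is Hoeffding's [4], and Newey [11] used the Frobenius norm in the same way for series estimators. Our SCAD argument uses a grouped form of the conditions in Theorem 1 of Fan, Xue and Zou [3]. What we contribute is the reduction to a single V-statistic and the resulting short proof.

Under the assumptions of [6], we obtain all of its Theorems 1–10 except the final rate in its Theorems 5 and 10. That rate needs a further condition on the weights. All references to [6] are to the discussion paper.

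Section 2 introduces the time-varying model, and section 3 states the theorems. Section 4 contains the counterexample. The theorems are proved in section 5, and the index variable model is treated in section 6. The lemmas and the proposition are proved in section 7.

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$. We write $a\asymp b$ for $cb\le a\le Cb$. The Euclidean and Frobenius norms are $|\cdot|$ and $|\cdot|_F$. "With high probability" means with probability tending to 1, and $n$ is always taken large enough.

## 2. Assumptions and estimators

We observe $n$ i.i.d. individuals on $[0,\tau]$. Individual $i$ has a follow-up time $Y_i$, a failure indicator $\delta_i$, and covariates $X_i(t)\in\mathbb R^p$. Put
$$N_i(t)=\delta_i\mathbf I(Y_i\le t),\qquad Z_i(t)=\mathbf I(Y_i\ge t),$$
and let $\bar N$ and $\bar Z$ be their sample means. We drop the index $i$ for a generic individual. For a bounded Borel function $h:[0,\tau]\to\mathbb R^p$, write $\eta_i(h)=h(t)^\top X_i(t)$; the argument $t$ is often suppressed. The intensity of $N_i$ is
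$$\alpha_i(t)=Z_i(t)\lambda_0(t)e^{\eta_i(g_0)},\tag{1}$$
where $g_0=(g_{01},\dots,g_{0p})^\top$ is unknown. The regularity conditions on this model, Assumptions A, X, M, and G, are listed in section 5.

We use the norms
$$\|h_j\|^2=\frac1\tau\int_0^\tau h_j^2\,dt,\qquad \|h\|^2=\sum_{j=1}^p\|h_j\|^2,\qquad \|h\|_\infty=\sum_{j=1}^p\sup_t|h_j(t)|.$$
Choose a basis $B=(B_1,\dots,B_{K_n})^\top$, and let $\mathbf G_0$ be the space of functions $g$ with components $g_j=\beta_j^\top B$. Let $\mathbf G^{(q)}$ be the subspace on which $g_j=0$ for $j>q$. Define
$$\rho_n=\sup_{g_0}\inf_{g\in\mathbf G_0}\|g-g_0\|_\infty,\qquad A_n=\sup_{0\ne g\in\mathbf G_0}\frac{\|g\|_\infty}{\|g\|},\qquad r_{qn}=\max\{(qK_n/n)^{1/2},\rho_n\},$$
where the first supremum is over the functions satisfying Assumption G.

**Assumption B:** The functions $B_k$ are continuous and linearly independent.

**Assumption RA:** $A_n\rho_n\to0$ and $A_n^2pK_n/n\to0$.

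The further condition $A_n^2\log n/n\to0$ of [6] will not be used. Since $A_n\ge1$, Assumption RA gives
$$A_nr_{pn}\to0\quad\text{and}\quad r_{pn}\to0.\tag{2}$$

The log partial likelihood and its two penalized versions are
$$l_p(h)=\frac1n\sum_{i=1}^n\int_0^\tau\eta_i(h)\,dN_i-\int_0^\tau\log\Big\{\frac1n\sum_{i=1}^nZ_ie^{\eta_i(h)}\Big\}d\bar N,$$
$$Q_p(g)=l_p(g)-\sum_{j=1}^pp_{\lambda_n}(\|g_j\|),\qquad \bar Q_p(g)=l_p(g)-\lambda_n'\sum_{j=1}^pw_j\|g_j\|.\tag{3}$$
The weights $w_j\in[0,\infty)$ may depend on the data. The restrictions of $l_p$ and $\bar Q_p$ to $\mathbf G^{(s)}$ are called $l_s$ and $\bar Q_s$ in [6].

**Assumption S:** $g_{0j}=0$ for $s<j\le p$.

**Assumption P:**

(i) The function $p_\lambda$ is nondecreasing and concave on $[0,\infty)$, and $p_\lambda(0)=0$. For some constants $a_0,b_0,c_0>0$, we have $p'_\lambda=0$ on $[a_0\lambda,\infty)$ and $p'_\lambda\ge c_0\lambda$ on $(0,b_0\lambda]$.

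(ii) $\lambda_n/r_{pn}\to\infty$ and $\min_{j\le s}\|g_{0j}\|/\lambda_n\to\infty$.

## 3. Main theorems

We begin with the unpenalized estimator. The first theorem is Theorem 1 of [6].

**Theorem 1.** *Under Assumptions A, X, M, G, B, and RA, with high probability $l_p$ has a unique maximizer $\tilde g_n$ over $\mathbf G_0$, and $\|\tilde g_n-g_0\|=O_p(r_{pn})$.*

The central result concerns the group SCAD-type estimator. Put
$$\mathcal N_n=\Big\{g\in\mathbf G_0:\ \max_j\|g_j-g_{0j}\|<b_0\lambda_n\Big\}.\tag{4}$$

**Theorem 2.** *Add Assumptions S and P to those of Theorem 1. With high probability, $l_p$ has a unique maximizer $g_n^o$ over $\mathbf G^{(s)}$, and $Q_p$ has exactly one local maximizer in $\mathcal N_n$, namely $g_n^o$. Moreover, $\|g_n^o-g_0\|=O_p(r_{sn})$.*

**Remark 1.** Theorem 2 contains Theorems 2 and 3 of [6]. The first of these asserts that a local maximizer exists within $O_p(r_{pn})$ of $g_0$, which follows from $r_{sn}\le r_{pn}$. The second asserts sparsity, equality with the oracle estimator, and the rate $r_{sn}$ in probability for every local maximizer within $d_nr_{pn}=o(\lambda_n)$ of $g_0$. Such a ball lies in $\mathcal N_n$ for large $n$. The additional condition $A_nd_nr_{pn}=O(1)$ of [6] is unnecessary.

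For the adaptive group Lasso, put $\kappa_n=\lambda_n'(\sum_{j\le s}w_j^2)^{1/2}$.

**Theorem 3.** *Suppose that the assumptions of Theorem 1 and Assumption S hold, and that $\kappa_n=O_p(r_{pn})$.*

(i) *With high probability, $\bar Q_p$ has a unique maximizer $\bar g_n$ over $\mathbf G_0$, and $\|\bar g_n-g_0\|=O_p(r_{pn})$.*

(ii) *Suppose also that $\lambda_n'\min_{j>s}w_j/r_{pn}\to\infty$ in probability. Then, with high probability, $\bar g_n$ lies in $\mathbf G^{(s)}$ and is the unique maximizer of $\bar Q_p$ over that space. Moreover, $\|\bar g_n-g_0\|=O_p(r_{sn}+\kappa_n)$.*

(iii) *Under the conditions of (ii), suppose that $\min_{j\le s}\|g_{0j}\|/r_{pn}\to\infty$. Then $\|\bar g_n-g_0\|=O_p(r_{sn})$ if and only if $\kappa_n=O_p(r_{sn})$.*

**Remark 2.** The condition $\lambda_n'\sqrt s\max_{j\le s}w_j=O_p(r_{pn})$ of [6] implies ours. Thus (i) gives Theorem 4 of [6], and (ii) gives its Theorem 5 apart from the rate, which is stated there as $O_p(r_{sn})$. The proof in [6] applies its Theorem 4 with $p$ replaced by $s$. That step needs $r_{sn}$ in place of $r_{pn}$ in the condition on the weights.

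## 4. An example

We show that the rate in Theorem 5 of [6] can fail under the hypotheses of that theorem. Take $\tau=1$, $\lambda_0=1$, $s=1$, and $g_{01}=1$, with no censoring before time 1. Let the covariates be constant in time, independent, and uniform on $[-1,1]$. Their covariance matrix is $I/3$, and $\mathsf E\{Z(t)\mid X\}\ge e^{-e}$.

Use equispaced linear splines with $K_n\asymp n^{1/5}$, and let $p\asymp n^{1/10}$. Then $\rho_n=O(K_n^{-2})$ and $A_n=O\{(pK_n)^{1/2}\}=O(n^{3/20})$, so
$$r_{sn}\asymp n^{-2/5},\qquad r_{pn}\asymp n^{-7/20}.$$
Choose $\lambda_n'=r_{pn}$, $w_1=1$, and $w_j=n$ for $j>1$. All the hypotheses of Theorem 5 of [6] hold. However, $\kappa_n/r_{sn}\to\infty$, so Theorem 3(iii) shows that $\|\bar g_n-g_0\|$ is not $O_p(r_{sn})$.

## 5. Proofs of Theorems 1–3

We list the regularity conditions of [6], state two lemmas and a proposition, and deduce the theorems. Assumption A combines Assumptions A1–3 of [6].

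**Assumption A:** There is a filtration for which all $Z_i$ and $X_i$ are predictable and all $M_i(t)=N_i(t)-\int_0^t\alpha_i(u)\,du$ are martingales.

**Assumption X:** The $X_{ij}(t)$ are uniformly bounded. The eigenvalues of $\operatorname{Var}X(t)$ and $\mathsf E\{X(t)X(t)^\top\}$ lie in $[c,C]$ for all $t$.

**Assumption M:** $\mathsf E\{Z(t)\mid X(t)\}\ge C_Z>0$ and $\lambda_0(t)\asymp1$ on $[0,\tau]$.

**Assumption G:** The $g_{0j}$ are twice continuously differentiable, and $\|g_0\|_\infty$ and $\|g_0''\|_\infty$ are bounded by fixed constants.

The estimators depend on $B$ only through its span, so we take $B$ orthonormal. Identify $g\in\mathbf G_0$ with its coefficient vector $\beta=(\beta_1^\top,\dots,\beta_p^\top)^\top$. Then $\|g_j\|=|\beta_j|$ and $\eta_i(g)=\beta^\top W_i$, where $W_i(t)=X_i(t)\otimes B(t)$. The assumptions give
$$|\eta_i(h)|\le C\|h\|_\infty,\qquad |W_i(t)|\le CA_n,\tag{5}$$
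$$c|\beta|^2\le\int_0^\tau\operatorname{Var}(\beta^\top W)\,dt\le\int_0^\tau\mathsf E(\beta^\top W)^2dt\le C|\beta|^2,\tag{6}$$
$$\alpha_i\asymp Z_i,\qquad \mathsf E\{Z(t)\mid W(t)\}\ge C_Z,\qquad \frac{d\,\mathsf EN(t)}{dt}=\mathsf E\alpha(t)\asymp1.\tag{7}$$
The second bound in (5) follows from the first, because $|\beta^\top W_i|\le C\|g\|_\infty\le CA_n|\beta|$.

If Assumption S is not imposed, set $s=p$. Best uniform approximation of each component of $g_0$ gives a nonrandom $g^*$ with
$$g^*\in\mathbf G^{(s)},\qquad \|g^*-g_0\|\le\|g^*-g_0\|_\infty\le\rho_n.\tag{8}$$
Let $\mathcal B=\{g\in\mathbf G_0:\|g-g^*\|\le1/A_n\}$. Every $g\in\mathcal B$ satisfies $\|g-g_0\|_\infty\le1+\rho_n\le2$.

Put $\pi_k(h)=Z_ke^{\eta_k(h)}/\sum_mZ_me^{\eta_m(h)}$, with $0/0=0$, and define
$$S(h)=\frac1n\sum_i\int_0^\tau\Big\{W_i-\sum_k\pi_k(h)W_k\Big\}dN_i,\tag{9}$$
$$I_h(f,f')=\frac12\int_0^\tau\sum_{k,m}\pi_k(h)\pi_m(h)\{\eta_k(f)-\eta_m(f)\}\{\eta_k(f')-\eta_m(f')\}\,d\bar N.\tag{10}$$
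By differentiation, $S(h)$ is the gradient of $l_p$ at $h$ along $\mathbf G_0$, and $-I_h$ is the second derivative of $l_p$ at $h$. The integrand in (10), with the factor $1/2$, is the covariance under the weights $\pi_k(h)$, written as a sum over pairs. The form $I_h$ is nonnegative, so $l_p$ is concave. By (5) and $\bar N(\tau)\le1$,
$$I_h(f,f)\le C\|f\|_\infty^2.\tag{11}$$
Write $S_q$ for the first $q$ blocks of $S$. The next three statements hold under the assumptions of Theorem 1, with $s$ as above.

**Lemma 1.** *There are constants $c_1,C_1>0$ and events $E_n$ with $\mathsf P(E_n)\to1$ on which*
$$c_1\|g\|^2\le I_h(g,g)\le C_1\|g\|^2$$
*for all $g\in\mathbf G_0$ and all $h$ with $\|h-g_0\|_\infty\le2$.*

**Lemma 2.** *For $q\in\{s,p\}$, there is a random variable $\xi_q=O_p(r_{qn})$ such that, on $E_n$,*
$$|S_q(g)|\le\xi_q+C\|g-g^*\|\quad\text{for all }g\in\mathcal B.$$

**Proposition 1.** *Let $q\in\{s,p\}$, and let $\omega_j\ge0$ be random weights with $\kappa=(\sum_{j\le s}\omega_j^2)^{1/2}=O_p(r_{pn})$. With high probability, $l_p(g)-\sum_j\omega_j\|g_j\|$ has a unique maximizer $\check g$ over $\mathbf G^{(q)}$, and $\check g\in\mathcal B$. Moreover,*
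$$\|\check g-g_0\|=O_p(r_{qn}+\kappa),\qquad |S(\check g)|=O_p(r_{pn}).$$

**Proof of Theorem 1.** Apply Proposition 1 with $q=p$ and $\omega_j=0$. ∎

**Proof of Theorem 2.** Proposition 1 with $q=s$ and $\omega_j=0$ gives $g^o=g_n^o$ and its rate. By Assumption P(ii), with high probability we also have
$$g^o\in\mathcal N_n,\qquad |S(g^o)|<c_0\lambda_n.$$
We work on this event. On the convex open set $\mathcal N_n$, we have $\|g_j\|>a_0\lambda_n$ for $j\le s$ and $\|g_j\|<b_0\lambda_n$ for $j>s$.

Take $g\in\mathcal N_n$ with $g\ne g^o$. Put $y=\sum_{j>s}\|g_j\|$ and $g^u=g+u(g^o-g)$ for $0<u\le1$. In passing from $g$ to $g^u$, the first $s$ penalty terms do not change. The other components are multiplied by $1-u$, so the penalty decreases by at least $c_0\lambda_nuy$. Concavity of $l_p$ now gives
$$Q_p(g^u)-Q_p(g)\ge u\{l_p(g^o)-l_p(g)+c_0\lambda_ny\}.\tag{12}$$

The right-hand side is positive. If $y=0$, this holds because $g^o$ is the unique maximizer of $l_p$ over $\mathbf G^{(s)}$. If $y>0$, concavity and $S_s(g^o)=0$ give
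$$l_p(g)-l_p(g^o)\le S(g^o)^\top(\beta-\beta^o)\le|S(g^o)|\,y<c_0\lambda_ny.$$

Taking $u$ arbitrarily small in (12) shows that $g$ is not a local maximizer. Taking $u=1$ shows that $g^o$ maximizes $Q_p$ over $\mathcal N_n$. ∎

**Proof of Theorem 3.** Proposition 1 with $q=p$ and $\omega_j=\lambda_n'w_j$ gives (i), and also $|S(\bar g_n)|=O_p(r_{pn})$. The norm is differentiable away from zero, so stationarity implies that
$$\text{the $j$th block of }S(\bar g_n)\text{ has length }\lambda_n'w_j\quad\text{whenever }\bar g_{nj}\ne0.\tag{13}$$

Under the condition in (ii), $|S(\bar g_n)|<\lambda_n'\min_{j>s}w_j$ with high probability. Then (13) forces $\bar g_n\in\mathbf G^{(s)}$. Proposition 1 with $q=s$ gives the rest of (ii).

In (iii), sufficiency follows from (ii). For necessity, (i) shows that the first $s$ components of $\bar g_n$ are all nonzero with high probability. By (13), Lemma 2, and (8), we then have
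$$\kappa_n=|S_s(\bar g_n)|\le\xi_s+C\rho_n+C\|\bar g_n-g_0\|.$$
Since $\xi_s+C\rho_n=O_p(r_{sn})$, the claim follows. ∎

## 6. Coefficients varying with $U(t)$

The same proof covers the second model of [6]. Only the normalization of the first coefficient needs an additional argument.

Let $U_i(t)\in[0,1]$ be a predictable index variable, let $X_{i1}(t)=1$, and redefine $\eta_i(h)=h(U_i(t))^\top X_i(t)$. The coefficient functions, the basis, and the norms are now defined on $[0,1]$. We retain Assumptions A, G, B, and RA, and replace X and M by the following.

**Assumption X′:** The $X_{ij}(t)$ are uniformly bounded. Uniformly in $t$, the eigenvalues of $\mathsf E\{X(t)X(t)^\top\mid U(t)\}$ and the density of $U(t)$ on $[0,1]$ lie in $[c,C]$.

**Assumption M′:** $\mathsf E\{Z(t)\mid X(t),U(t)\}\ge C_Z>0$ and $\lambda_0(t)\asymp1$.

Write $e_1=(1,0,\dots,0)^\top$. The span of $B$ is assumed to contain the constants, as is implicit in (62) of [6]. Adding a multiple of $e_1$ does not change $l_p$. Following [6], we normalize $g_0$ by
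$$\int_0^\tau\frac{\mathsf E\{Z\eta(g_0)\}}{\mathsf EZ}\,d\,\mathsf EN=0,\tag{14}$$
and we maximize over $\mathbf G=\{g\in\mathbf G_0:\nu_n(g)=0\}$, where
$$\nu_n(h)=\frac1{\bar N(\tau)}\int_0^\tau\frac{\sum_iZ_i\eta_i(h)}{\sum_iZ_i}\,d\bar N.$$
This is defined with high probability, and $\nu_n(e_1)=1$. The first component is always included and is not penalized.

**Theorem 4.** *In this setting, Theorems 1–3 hold with X′ and M′ in place of X and M, and with $\mathbf G$ and $\mathbf G\cap\mathbf G^{(s)}$ in place of $\mathbf G_0$ and $\mathbf G^{(s)}$. The penalties, the signal strength conditions, and the definitions of $\mathcal N_n$ and $\kappa_n$ involve only $j\ge2$.*

This gives Theorems 6–10 of [6], with the rate in its Theorem 10 replaced as in Theorem 3(ii).

Put $h^\circ=h-e_1\int_0^1h_1\,du$ and $\mathbf G^\circ=\{g^\circ:g\in\mathbf G_0\}$. Choose the orthonormal basis with $B_1=1$. Then $\mathbf G^\circ$ is obtained by deleting the first coordinate of $\beta$. Let $W_i$ be $X_i\otimes B(U_i)$ with that coordinate deleted. Assumption X′ gives, uniformly in $t$,
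$$\mathsf E\,\eta(h)^2\asymp\|h\|^2,\qquad \operatorname{Var}\eta(h)=\inf_a\mathsf E\,\eta(h-ae_1)^2\asymp\|h^\circ\|^2.\tag{15}$$
Hence (5)–(7) hold on $\mathbf G^\circ$.

**Lemma 3.** *Under Assumptions A, X′, M′, G, B, RA, and (14), we have $\nu_n(g_0)=O_p(n^{-1/2})$ and $\sup_{0\ne g\in\mathbf G^\circ}|\nu_n(g)|/\|g\|=O_p(1)$.*

**Proof of Theorem 4.** Replace $g_0$ by $g_0^\circ$, absorbing a factor of order one into $\lambda_0$, and replace $g^*$ by $(g^*)^\circ$. Then (8) holds with $2\rho_n$ in place of $\rho_n$. The proofs of Lemmas 1–2, Proposition 1, and Theorems 1–3 use the model only through Assumption A, the bound on $\|g_0\|_\infty$, and (5)–(8). They therefore give the conclusions over $\mathbf G^\circ$ with target $g_0^\circ$, taking $\omega_1=0$.

The map $Tg=g-\nu_n(g)e_1$ is a linear bijection from $\mathbf G^\circ$ onto $\mathbf G$. It preserves $l_p$ and the components $g_2,\dots,g_p$, so it preserves local and global maximizers of all three criteria. Furthermore,
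$$Tg-g_0=(g-g_0^\circ)-\{\nu_n(g-g_0^\circ)+\nu_n(g_0)\}e_1,$$
and the two terms on the right are orthogonal. Split $g-g_0^\circ$ at $(g^*)^\circ$, and use Lemma 3 and $|\nu_n(h)|\le C\|h\|_\infty$. Uniformly in $g\in\mathbf G^\circ$, this gives
$$\|g-g_0^\circ\|\le\|Tg-g_0\|\le O_p(1)\{\|g-g_0^\circ\|+r_{sn}\}.\tag{16}$$
Thus all the statements about rates carry over to $\mathbf G$. ∎

## 7. Technical proofs

We use two standard formulas for counting processes [1]. If the $H_i$ are bounded and predictable, then
$$\mathsf E\int_0^\tau H_i\,dN_i=\mathsf E\int_0^\tau H_i\alpha_i\,dt,\qquad \mathsf E\Big(\sum_i\int_0^\tau H_i\,dM_i\Big)^2=\mathsf E\sum_i\int_0^\tau H_i^2\alpha_i\,dt.\tag{17}$$
The second formula requires that no two $N_i$ jump together. This holds almost surely, because the $N_i$ are independent and $\mathsf EN(t)$ is continuous.

**Proof of Lemma 1.** By Chebyshev's inequality and the monotonicity of $Z_i$, with high probability
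$$\bar Z(t)\ge\bar Z(\tau)\ge C_Z/2\quad\text{for all }t\le\tau.\tag{18}$$
If $\|h-g_0\|_\infty\le2$, then $e^{\eta_k(h)}\asymp1$ by (5). On the event (18), it follows that $\pi_k(h)\asymp Z_k/n$, uniformly in $k$, $t$, and $h$. Substitution in (10) gives $I_h(g,g)\asymp\beta^\top V_n\beta$, where
$$V_n=\frac1{n^3}\sum_{i,k,m}\Psi_{ikm},\qquad \Psi_{ikm}=\frac12\int_0^\tau Z_kZ_m(W_k-W_m)(W_k-W_m)^\top dN_i.$$
It remains to show that the eigenvalues of $V_n$ are of order one with high probability.

Put $\Gamma=\mathsf E\Psi_{123}$. Independence of the three individuals, (7), and (6) give
$$\beta^\top\Gamma\beta=\frac12\int_0^\tau\mathsf E\big[Z_2Z_3\{\beta^\top(W_2-W_3)\}^2\big]\,d\,\mathsf EN\asymp\int_0^\tau\operatorname{Var}(\beta^\top W)\,dt\asymp|\beta|^2.\tag{19}$$
Here we used $C_Z^2\le\mathsf E(Z_2Z_3\mid W_2,W_3)\le1$ at each $t$.

Each $\Psi_{ikm}$ is positive semidefinite and $N_i(\tau)\le1$. Hence (5) and (19) give
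$$|\Psi_{ikm}|_F\le\operatorname{tr}\Psi_{ikm}\le CA_n^2,\qquad \mathsf E|\Psi_{123}|_F^2\le CA_n^2\operatorname{tr}\Gamma\le CA_n^2pK_n.$$

At most $3n^2$ triples have a repeated index, and together they contribute $O(A_n^2/n)=o(1)$ to $V_n$ in Frobenius norm. Let $D$ be the set of the other triples. Terms with disjoint index sets are independent, and at most $9n^5$ ordered pairs of triples share an index. By the Cauchy–Schwarz inequality and Assumption RA,
$$\mathsf E\Big|\frac1{n^3}\sum_{(i,k,m)\in D}(\Psi_{ikm}-\Gamma)\Big|_F^2\le\frac9n\,\mathsf E|\Psi_{123}|_F^2\le\frac{CA_n^2pK_n}{n}\to0.$$
Thus $|V_n-(\#D/n^3)\Gamma|_F=o_p(1)$. Since $\#D/n^3\to1$, the lemma follows from (19). ∎

**Proof of Lemma 2.** The vector $\bar W=\sum_k\pi_k(g_0)W_k$ is the mean of the $W_k$ with weights proportional to $\alpha_k$. Therefore $\sum_i(W_i-\bar W)\alpha_i=0$, and
$$S(g_0)=\frac1n\sum_i\int_0^\tau(W_i-\bar W)\,dM_i.$$
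A weighted sum of squares is smallest about the weighted mean. By (17), (7), and (6), the second moment of the $a$th coordinate of $S(g_0)$ is thus
$$\frac1{n^2}\mathsf E\int_0^\tau\sum_i(W_{ia}-\bar W_a)^2\alpha_i\,dt\le\frac1{n^2}\mathsf E\int_0^\tau\sum_iW_{ia}^2\alpha_i\,dt\le\frac Cn.$$
Summing over coordinates gives $|S_q(g_0)|=O_p\{(qK_n/n)^{1/2}\}$.

Now let $g\in\mathcal B$ and $h_u=g_0+u(g-g_0)$. If $f\in\mathbf G_0$ has coefficient vector $v$ with $|v|=1$, then
$$v^\top\{S(g)-S(g_0)\}=-\int_0^1\{I_{h_u}(f,g-g^*)+I_{h_u}(f,g^*-g_0)\}\,du.$$
Apply the Cauchy–Schwarz inequality to the form $I_{h_u}$. On $E_n$, Lemma 1, (11), and (8) bound the integrand in absolute value by $C\|g-g^*\|+C\rho_n$. The lemma follows with $\xi_q=|S_q(g_0)|+C\rho_n$. ∎

**Proof of Proposition 1.** Denote the criterion by $F$; it is concave and continuous. Let $g\in\mathbf G^{(q)}\cap\mathcal B$ and $x=\|g-g^*\|$. Since $g^*\in\mathbf G^{(s)}$,
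$$\sum_j\omega_j(\|g_j^*\|-\|g_j\|)\le\sum_{j\le s}\omega_j\|g_j-g_j^*\|\le\kappa x.$$
On $E_n$, Taylor's formula and Lemmas 1 and 2 therefore give
$$F(g)-F(g^*)\le(\xi_q+\kappa)x-c_1x^2/2.$$
This is negative when $x>R:=2(\xi_q+\kappa)/c_1$. By (2), we have $R<1/A_n$ with high probability. On that event, concavity extends the inequality $F(g)<F(g^*)$ to all $g\in\mathbf G^{(q)}$ with $\|g-g^*\|>R$.

Hence the maximum is attained, and every maximizer lies within $R$ of $g^*$. The maximizer is unique because $F$ is strictly concave on $\mathcal B$ by Lemma 1. Finally, (8) and Lemma 2 give $\|\check g-g_0\|\le R+\rho_n$ and $|S(\check g)|\le\xi_p+CR$. ∎

**Proof of Lemma 3.** Let $\zeta_i$ be either $\eta_i(g_0)$ or $W_i$, and put $\mu=\mathsf E(Z\zeta)/\mathsf EZ$. Whenever $\bar Z>0$,
$$\frac{\sum_iZ_i\zeta_i}{\sum_iZ_i}=\mu+\frac{\Delta}{\bar Z},\qquad \Delta=\frac1n\sum_iZ_i(\zeta_i-\mu).$$
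The process $\Delta$ is predictable. At each $t$ it is a mean of centered i.i.d. terms, so $\mathsf E|\Delta|^2\le\mathsf E|\zeta|^2/n$. By (17) and (7),
$$\mathsf E\int_0^\tau|\Delta|\,d\bar N\le C\int_0^\tau\mathsf E|\Delta|\,dt.$$
This is $O(n^{-1/2})$ in the first case. In the second, it is $O\{(pK_n/n)^{1/2}\}=o(1)$ by (15).

With high probability, (18) holds and $\bar N(\tau)\ge c$, so it remains to bound $\int\mu\,d\bar N$. In the first case this is a mean of bounded i.i.d. variables, centered by (14), and hence is $O_p(n^{-1/2})$. In the second case, (15) gives $|\beta^\top\mu(t)|\le C|\beta|$ for all $\beta$ and $t$, so $|\int\mu\,d\bar N|\le C$. ∎
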